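# A Short Proof of the Linear Convergence Rate for Distributed Optimization with the ADMM

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Consider $N$ agents on a connected network that minimize a sum $\sum_n f_n$ of proper lower semi-continuous convex functions by the Alternating Direction Method of Multipliers (ADMM). Suppose that the $f_n$ are twice differentiable at a minimizer and that the sum of their Hessians there is positive definite. Iutzeler, Bianchi, Ciblat and Hachem showed that, for every step-size and initial value, the asymptotic rate is at most the spectral radius $\alpha<1$ of an explicit matrix. We give a short self-contained proof, in which one inequality is used twice. Applied to the objective, it gives convergence. Applied to the quadratic model of the objective, it shows that the matrix has norm less than one. We also show that the rate $\alpha$ is attained for almost every initial value when the $f_n$ are quadratic, and that this can fail otherwise.

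***Index Terms*—** Distributed optimization, Consensus algorithms, ADMM, Linear convergence.

## I. Introduction

In distributed learning and estimation, each of $N$ agents holds a convex cost $f_n:\mathbb R^K\to\mathbb R\cup\{+\infty\}$, and the agents must solve

$$\inf_{x\in\mathbb R^K}\ \sum_{n=1}^N f_n(x) \tag{1}$$

through local exchanges. The ADMM [3] is a standard method for this task [4]. Iutzeler, Bianchi, Ciblat and Hachem [1, Th. 2] bounded its asymptotic rate by an explicit spectral radius. Apart from convexity and connectivity, they assume only that the $f_n$ are twice differentiable at a minimizer, with a positive definite sum of Hessians.

Their proof has three parts. The convergence of the iterates is taken from the general theory of the ADMM. In the quadratic case, the eigenvalues of modulus one of the iteration matrix and their eigenspace are then determined. Finally, the general case is treated as a perturbation, whose terms must be controlled against that eigenspace. This last part is sketched in [1] and carried out in the journal version [2].

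In the literature, later proofs of spectral rates follow a similar plan. Bastianello et al. [5] treat the relaxed ADMM with strongly convex $C^2$ costs and show that the eigenvalue $1$ is semi-simple. Liang, Fadili and Peyré [6] linearize the Douglas–Rachford iteration for partly smooth functions and subtract the limit of the powers of the resulting matrix. Other arguments give linear convergence with a different constant, derived from strong convexity and smoothness [7] or from metric subregularity [8], [9].

The aim of this paper is to replace the three parts by one lemma and the chain rule. With a suitable choice of optimal multiplier, the error lies in a subspace on which every iteration strictly reduces its norm. The same lemma applies to the quadratic model, so the linearized iteration is a strict contraction on that subspace. We need no convergence theorem for the ADMM, no study of eigenvectors and no summation of perturbation terms.

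The ingredients are classical. The inequality is the usual Lyapunov inequality of the ADMM [3, App. A], which reflects the firm nonexpansiveness of the Douglas–Rachford map [10], [11]. Restricting the iteration to a subspace where the fixed point is unique is an idea found in [7], [12] and, closest to our use, [8]. The compactness argument is Edelstein's [13], and the final step is the proof of Ostrowski's theorem [14, Sec. 10.1]. Our contribution is the way these are combined.

Section II gives the setting and Section III the theorem, which is proved in Section IV. Section V, on tightness, is not needed for the proof.

## II. Algorithm and Assumptions

### A. Assumptions on the cost functions

Let $\Gamma_0(\mathbb R^d)$ be the set of proper lower semi-continuous convex functions on $\mathbb R^d$.

**Assumption 1** *Each $f_n$ belongs to $\Gamma_0(\mathbb R^K)$.*

**Assumption 2** *Problem (1) has a minimizer $x_\star$ at which every $f_n$ is twice differentiable, and $\sum_n\nabla^2f_n(x_\star)>0$.*

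As in [1], twice differentiable means that $\nabla f_n$ exists near $x_\star$ and is differentiable at $x_\star$. The point $x_\star$ is a strict local minimizer of a convex function, hence the only minimizer.

### B. Problem reformulation

For $x=(x(1),\dots,x(N))\in\mathbb R^{NK}$, put $f(x)=\sum_nf_n(x(n))$. Let $\mathcal C=\{\mathbf 1_N\otimes w: w\in\mathbb R^K\}$ be the consensus subspace, and let $\boldsymbol x_\star=\mathbf 1_N\otimes x_\star$. The network is described by subsets $A_1,\dots,A_L$ of $\{1,\dots,N\}$, each with at least two elements.

**Assumption 3** *The $A_\ell$ cover $\{1,\dots,N\}$, and the graph on $\{1,\dots,L\}$ that joins $\ell$ and $m$ when $A_\ell\cap A_m\ne\emptyset$ is connected.*

Set $T=\sum_\ell|A_\ell|$ and define $M:\mathbb R^{NK}\to\mathbb R^{TK}$ by $Mx=\big((x(n))_{n\in A_\ell}\big)_{\ell=1}^L$. Let $P$ be the orthogonal projection of $\mathbb R^{TK}$ that replaces the $|A_\ell|$ vectors of block $\ell$ by their average. The equality $PMx=Mx$ says that $x$ is constant on each $A_\ell$. Thus Assumption 3 gives

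$$\ker M=\{0\},\qquad \ker\big((I-P)M\big)=\mathcal C. \tag{2}$$

We write $\operatorname{span}(\cdot)$ for the column space and $^*$ for the transpose. Let $g$ be $0$ on $\operatorname{span}(P)$ and $+\infty$ elsewhere. By (2), Problem (1) amounts to minimizing $f(x)+g(Mx)$.

### C. The distributed ADMM

Fix $\rho>0$ and let

$$\mathcal L_\rho(x,z,\lambda)=f(x)+g(z)+\langle\lambda,Mx-z\rangle+\tfrac\rho2\|Mx-z\|^2 .$$

From any $(z_0,\lambda_0)\in\mathbb R^{TK}\times\mathbb R^{TK}$, the ADMM minimizes $\mathcal L_\rho$ in $x$, then in $z$, and then adds $\rho(Mx_{k+1}-z_{k+1})$ to the multiplier. The minimization in $z$ is a projection, so the iteration reads

$$x_{k+1}=\operatorname*{argmin}_x\ f(x)+\langle\lambda_k,Mx\rangle+\tfrac\rho2\|Mx-z_k\|^2, \tag{3a}$$

$$z_{k+1}=P(Mx_{k+1}+\lambda_k/\rho), \tag{3b}$$

$$\lambda_{k+1}=(I-P)(\lambda_k+\rho Mx_{k+1}). \tag{3c}$$

Step (3a) splits over the agents, and the other two steps split over the subsets. The agent-by-agent algorithm of [1] is this iteration with $P\lambda_0=0$. We allow any initial value.

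## III. Main Result

Define

$$Q=\rho M\big(\nabla^2f(\boldsymbol x_\star)+\rho M^*M\big)^{-1}M^*,\qquad V=\operatorname{span}(P+Q),$$

$$R=(\Pi_V-P-Q)(I-2P),$$

where $\Pi_V$ is the orthogonal projection onto $V$. The inverse exists because $M$ is injective. Let $\alpha$ be the spectral radius of $R$, and let $\|R\|$ be its Euclidean operator norm. We use the convention $\log 0=-\infty$.

**Theorem 1** *Under Assumptions 1 to 3, for every $\rho>0$:*

*i) $\alpha\le\|R\|<1$;*

*ii) for every initial value $(z_0,\lambda_0)$, the iterates (3) satisfy*

$$\limsup_{k\to\infty}\frac1k\log\|x_k-\boldsymbol x_\star\|\le\log\alpha .$$

This is Theorem 2 of [1], with the norm bound added in i).

## IV. Proof of Theorem 1

The matrices $P$ and $Q$ are positive semi-definite, and $\ker Q=\ker M^*$. Hence

$$V^\perp=\ker P\cap\ker M^*,\qquad V=\operatorname{span}(P)+\operatorname{span}(M). \tag{4}$$

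### A. Recursion for the error

Since $\sum_n\nabla f_n(x_\star)=0$, the vector $\nabla f(\boldsymbol x_\star)$ is orthogonal to $\mathcal C$. By (2), it lies in $\operatorname{span}(M^*(I-P))$. So there is $\lambda_\star$ with

$$P\lambda_\star=0,\qquad M^*\lambda_\star=-\nabla f(\boldsymbol x_\star). \tag{5}$$

Adding a vector of $V^\perp$ to $\lambda_\star$ preserves (5). We may therefore choose $\lambda_\star$ so that $\lambda_1-\lambda_\star\in V$. Put

$$u_k=z_k-M\boldsymbol x_\star+(\lambda_k-\lambda_\star)/\rho .$$

Then $u_1\in V$. For $k\ge1$ we have $Pz_k=z_k$ and $P\lambda_k=0$, and so

$$Pu_k=z_k-M\boldsymbol x_\star,\qquad (I-P)u_k=(\lambda_k-\lambda_\star)/\rho .$$

For $h\in\Gamma_0(\mathbb R^{NK})$ and $u\in V$, define

$$Y_h(u)=\operatorname*{argmin}_y\ h(y)+\tfrac12\|My+(I-2P)u\|^2,\qquad U_h(u)=(I-P)u+MY_h(u).$$

The minimizer exists and is unique because $M$ is injective. By (4), $U_h$ maps $V$ into $V$. We will take for $h$ the centered objective and its quadratic model:

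$$\varphi(y)=\frac{f(\boldsymbol x_\star+y)-f(\boldsymbol x_\star)-\langle\nabla f(\boldsymbol x_\star),y\rangle}{\rho},\qquad q(y)=\tfrac12\langle y,By\rangle,\quad B=\frac{\nabla^2f(\boldsymbol x_\star)}{\rho}.$$

Substitute $x=\boldsymbol x_\star+y$ in the objective of (3a) and divide by $\rho$. By (5), the result is, up to a constant,

$$\varphi(y)+\langle(I-P)u_k,My\rangle+\tfrac12\|My-Pu_k\|^2 .$$

This differs by a constant from the function minimized in $Y_\varphi(u_k)$. Moreover, (3b) and (3c) give $z_{k+1}+\lambda_{k+1}/\rho=Mx_{k+1}+\lambda_k/\rho$. By induction, for all $k\ge1$,

$$u_k\in V,\qquad x_{k+1}-\boldsymbol x_\star=Y_\varphi(u_k),\qquad u_{k+1}=U_\varphi(u_k). \tag{6}$$

### B. Analysis of the recursion map

**Lemma 1** *Let $h\in\Gamma_0(\mathbb R^{NK})$ satisfy $h(0)=0$, $\partial h(0)=\{0\}$ and $h>0$ on $\mathcal C\setminus\{0\}$. Then $Y_h$ and $U_h$ are Lipschitz, they vanish at $0$, and*

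$$\|U_h(u)\|<\|u\|\qquad\text{for all }u\in V\setminus\{0\}.$$

*Proof.* Since $h\ge0=h(0)$, both maps vanish at $0$. Write $y=Y_h(u)$ and $v=U_h(u)$. Fermat's rule gives

$$s:=-M^*\big(My+(I-2P)u\big)\in\partial h(y). \tag{7}$$

If $y',s'$ correspond to $u'$, the monotonicity of $\partial h$ gives $\langle s-s',y-y'\rangle\ge0$. As $I-2P$ is an isometry, the Cauchy–Schwarz inequality yields $\|M(y-y')\|\le\|u-u'\|$. So both maps are Lipschitz.

Next, $My=v-(I-P)u$ and $s=-M^*(v-Pu)$. The subgradient inequality and the orthogonality of $Pu$ and $(I-P)u$ give

$$h(y)\le\langle s,y\rangle=-\langle v-Pu,\ v-(I-P)u\rangle=\langle u,v\rangle-\|v\|^2,$$

that is,

$$\|v\|^2+\|u-v\|^2+2h(y)\le\|u\|^2 .$$

Suppose that $\|v\|\ge\|u\|$. Then $v=u$ and $h(y)=0$. The first equality means $My=Pu$, so $y\in\mathcal C$ by (2). The second then forces $y=0$. Hence $Pu=0$ and $-M^*u=s\in\partial h(0)=\{0\}$. By (4), $u\in V\cap V^\perp=\{0\}$. ∎

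The lemma applies to both $\varphi$ and $q$. Each is convex and has value and gradient zero at the origin. On $\mathcal C\setminus\{0\}$, $\varphi$ is positive because $x_\star$ is the only minimizer of (1), and $q$ is positive because $\sum_n\nabla^2f_n(x_\star)>0$.

### C. Quadratic case: proof of i)

For $h=q$, we have $s=By$ in (7), so $Y_q(u)=-(B+M^*M)^{-1}M^*(I-2P)u$. Since $(I-P)(I-2P)=I-P$ and $I-2P$ preserves $V$,

$$U_q(u)=(I-P-Q)(I-2P)u=Ru\qquad(u\in V).$$

By Lemma 1, $\|Ru\|<1$ on the unit sphere of $V$, which is compact. By (4), $R$ vanishes on $V^\perp$. Therefore $\alpha\le\|R\|<1$.

### D. General case: proof of ii)

By (6) and Lemma 1, $\|u_k\|$ is nonincreasing for $k\ge1$. Let $r$ be its limit and let $u\in V$ be a cluster point of $(u_k)$. By continuity, $\|U_\varphi(u)\|=r=\|u\|$. The lemma gives $u=0$, so $u_k\to0$.

Now let $u\to0$ in $V$. Then $y=Y_\varphi(u)=O(\|u\|)$, so in (7) we have $s=\nabla\varphi(y)=By+o(\|u\|)$. Solving (7) for $y$ gives $Y_\varphi(u)=Y_q(u)+o(\|u\|)$, and hence

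$$U_\varphi(u)=Ru+o(\|u\|).$$

Fix $\beta>\alpha$. By Gelfand's formula $\alpha=\lim_m\|R^m\|^{1/m}$, there is $m\geq 1$ with $\|R^m\|<\beta^m$. By the chain rule, the $m$-th iterate of $U_\varphi$ is $R^mu+o(\|u\|)$. Since $u_k\to0$,

$$\|u_{k+m}\|\le\beta^m\|u_k\|\qquad\text{for all large }k .$$

Thus $\|u_k\|=O(\beta^k)$, and $\|x_{k+1}-\boldsymbol x_\star\|=\|Y_\varphi(u_k)\|=O(\beta^k)$. Letting $\beta\downarrow\alpha$ completes the proof. ∎

## V. Examples and Tightness

Tightness is illustrated numerically in [1] and is not part of its theorem. The arXiv version of [2] adds a third item to the theorem. It asserts equality in ii) for almost every initial value, provided that $\operatorname{span}((I-2P)M)$ is not orthogonal to the invariant subspace of the eigenvalues of modulus $\alpha$. We show that this condition is unnecessary for quadratic costs and insufficient for general ones.

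### A. Quadratic costs

**Proposition 1** *Under Assumptions 1 to 3, if every $f_n$ is quadratic on $\mathbb R^K$, then equality holds in Theorem 1-ii) for all $(z_0,\lambda_0)$ outside a proper affine subspace.*

*Proof.* We may assume $\alpha>0$. Here $\varphi=q$. Extend the linear maps to complex vectors, and take $w\neq0$ with $Rw=\mu w$ and $|\mu|=\alpha$. The real and imaginary parts of $w$ lie in $\operatorname{span}(R)\subset V$. If $Y_qw=0$, then $\mu w=(I-P)w$, so $\mu\in\{0,1\}$, which is impossible. Hence $\|Y_qR^kw\|=\alpha^k\|Y_qw\|>0$. For $u$ equal to one of the two parts of $w$, it follows that $\limsup_k k^{-1}\log\|Y_qR^ku\|\ge\log\alpha$.

Take any solution $\lambda_\star$ of (5), and start from $z_0=M\boldsymbol x_\star+Pu$ and $\lambda_0=\lambda_\star+\rho(I-P)u$. Since $Pz_0=z_0$ and $P\lambda_0=0$, the derivation of (6) holds from $k=0$ with $u_0=u$. So this initial value gives equality.

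Finally, the sequence $(x_k-\boldsymbol x_\star)_k$ is an affine function of $(z_0,\lambda_0)$, and the sequences with rate strictly below $\alpha$ form a vector space. The initial values giving strict inequality therefore form a proper affine subspace, possibly empty. ∎

### B. A centralized network with constraints

Take $N=2$, $K=L=1$, $A_1=\{1,2\}$ and $\rho=2$. Let $f_1(x)=f_2(x)=x^2/2$ on $[-1,1]$, and $+\infty$ elsewhere. Then $x_\star=0$, $M=I$ and $Q=\frac23I$, so

$$R=\tfrac23P+\tfrac13(I-P),\qquad\alpha=\tfrac23 .$$

The condition of [2] holds because $(I-2P)M$ is invertible. Step (3a) projects $(2z_k-\lambda_k)/3$ onto $[-1,1]^2$.

Put $e=(1,-1)$ and start from any $(z_0,\lambda_0)$ close enough to $(0,10e)$. Then $x_1=-e$ and $(z_1,\lambda_1)$ is close to $(0,8e)$, so $x_2=-e$. As $P\lambda_1=0$, we obtain $z_2=0$ and $\lambda_2=a_2e$ with $a_2>0$. By induction, for $k\ge2$,

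$$z_k=0,\qquad\lambda_k=a_ke,\qquad x_{k+1}=-\min(a_k/3,1)\,e,\qquad a_{k+1}=a_k-2\min(a_k/3,1)>0 .$$

Eventually $a_{k+1}=a_k/3$. The rate is thus $1/3<\alpha$ on a nonempty open set of initial values. The additional item of [2] therefore needs a further hypothesis for non-quadratic costs. The theorem of [1] is unaffected.

## VI. Conclusion

Under Assumptions 1 to 3, we proved the rate bound of [1] for every step-size and initial value. The proof rests on one fact: on the subspace $V$, an ADMM iteration strictly reduces the error, both for the objective and for its quadratic model. The first statement gives convergence, the second gives $\alpha<1$, and differentiation at the fixed point gives the rate bound.

## References

[1] F. Iutzeler, P. Bianchi, Ph. Ciblat, and W. Hachem, "Linear convergence rate for distributed optimization with the alternating direction method of multipliers," in *Proc. IEEE Conf. Decision and Control*, 2014.

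[2] F. Iutzeler, P. Bianchi, Ph. Ciblat, and W. Hachem, "Explicit convergence rate of a distributed alternating direction method of multipliers," *IEEE Trans. on Automatic Control*, vol. 61, no. 4, pp. 892–904, 2016; arXiv:1312.1085.

[3] S. Boyd, N. Parikh, E. Chu, B. Peleato, and J. Eckstein, "Distributed optimization and statistical learning via the alternating direction method of multipliers," *Foundations and Trends in Machine Learning*, vol. 3, no. 1, pp. 1–122, 2011.

[4] I. D. Schizas, A. Ribeiro, and G. B. Giannakis, "Consensus in ad hoc WSNs with noisy links - Part I: Distributed estimation of deterministic signals," *IEEE Trans. on Signal Processing*, vol. 56, no. 1, pp. 350–364, 2008.

[5] N. Bastianello, R. Carli, L. Schenato, and M. Todescato, "Asynchronous distributed optimization over lossy networks via relaxed ADMM: Stability and linear convergence," arXiv:1901.09252.

[6] J. Liang, J. Fadili, and G. Peyré, "Local convergence properties of Douglas–Rachford and ADMM," arXiv:1606.02116.

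[7] W. Shi, Q. Ling, K. Yuan, G. Wu, and W. Yin, "On the linear convergence of the ADMM in decentralized consensus optimization," *IEEE Trans. on Signal Processing*, vol. 62, no. 7, pp. 1750–1761, 2014.

[8] T. Aspelmeier, C. Charitha, and D. R. Luke, "Local linear convergence of the ADMM/Douglas–Rachford algorithms without strong convexity and application to statistical imaging," arXiv:1508.04468.

[9] L. Ding, H. Lu, and J. Yang, "On the local linear convergence of operator splitting methods for conic programming," arXiv:2608.16054.

[10] P.-L. Lions and B. Mercier, "Splitting algorithms for the sum of two nonlinear operators," *SIAM Journal on Numerical Analysis*, vol. 16, no. 6, pp. 964–979, 1979.

[11] J. Eckstein and D. P. Bertsekas, "On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators," *Mathematical Programming*, vol. 55, pp. 293–318, 1992.

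[12] H. H. Bauschke, J. Y. Bello Cruz, T. T. A. Nghia, H. M. Phan, and X. Wang, "The rate of linear convergence of the Douglas–Rachford algorithm for subspaces is the cosine of the Friedrichs angle," *Journal of Approximation Theory*, vol. 185, pp. 63–79, 2014.

[13] M. Edelstein, "On fixed and periodic points under contractive mappings," *Journal of the London Mathematical Society*, vol. 37, pp. 74–79, 1962.

[14] J. M. Ortega and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, 1970.
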